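# Offline Soft-Q-learning with Reheating: How Many Temperatures Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline soft-Q-learning can avoid Bellman completeness when the soft Q-function and its Lagrange multiplier are realizable at one small temperature. We ask what is gained when they are realizable at $k$ temperatures. For function classes with bounded disagreement coefficient, which include linear classes, we show that the best choice of $k$ temperatures gives minimax sample complexity $\tilde\Theta(\epsilon^{-2-1/(2^k-1)})$ for finding an $\epsilon$-optimal policy of the unregularized problem. About $\log_2\log_2(1/\epsilon)$ temperatures are necessary and sufficient for $\tilde O(\epsilon^{-2})$, with no completeness, margin or all-policy assumption. Our policy raises its temperature when it meets an uncertain state and never lowers it again. This memory is essential: algorithms that output Markov policies need $\tilde\Omega(\epsilon^{-3})$ samples.

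## 1 Introduction

In offline reinforcement learning (RL), the data rarely cover every policy, and the function classes are rarely closed under Bellman updates. Uehara, Kallus, Lee and Sun (2023) showed that learning is still possible if two functions are realizable: the soft Q-function $q_\alpha$ at temperature $\alpha$, and a Lagrange multiplier $l_\alpha$. Their algorithm, MSQP, uses $O(\epsilon^{-8})$ samples.

Two features of that result motivate this work. First, its temperature shrinks with the sample size. Someone who trusts the same function classes at several sample sizes is therefore assuming realizability at several temperatures, although the algorithm uses only one. Second, a bounded multiplier means that the data cover the soft-optimal policy *when it is restarted from the data distribution*. This makes it possible to change temperature in the middle of a trajectory. So we ask:

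> *Does realizability at higher temperatures help in finding a near-optimal policy, and how much is each additional temperature worth?*

Hot policies are far from optimal, so they might seem useless. Their role is to provide a fallback. A policy estimated at temperature $\alpha_j$ is unreliable on a set of probability about $1/(n\alpha_j^2)$. From that set it can drift away from the data and suffer a constant loss. Switching permanently to a higher temperature $\alpha_{j+1}$ reduces this loss to about $\alpha_{j+1}$. Repeating the argument suggests the regret

$$\alpha_1+\frac{\alpha_2}{n\alpha_1^2}+\dots+\frac{\alpha_k}{n\alpha_{k-1}^2}+\frac1{n\alpha_k^2}.$$

Balancing these terms gives the sample-complexity exponents $3,\ 7/3,\ 15/7,\dots$. We prove that these exponents are attainable and optimal.

**Table 1.** Model-free guarantees under partial coverage. Coverage conditions differ across rows; ours are discussed in Section 5.

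| | Main function-class assumption | Comparator | Samples |
|---|---|---|---|
| Xie et al. (2021); Zhu et al. (2023) | completeness or realizability for all policies | optimal | $\epsilon^{-2}$ |
| Zhan et al. (2022) | two functions, one regularization level | optimal | $\epsilon^{-6}$ |
| Uehara et al. (2023) | $q_\alpha,l_\alpha$, one temperature | optimal | $\epsilon^{-8}$ |
| Liu et al. (2026) | two functions, fixed regularizer | regularized optimal | $\epsilon^{-2}$ |
| **This work** | $q_\alpha,l_\alpha$ at $k$ temperatures, bounded disagreement | optimal | $\epsilon^{-2-1/(2^k-1)}$ |
| **This work** | the same, $k=\lceil\log_2\log_2(2/\epsilon)\rceil$ | optimal | $\epsilon^{-2}$ |

We make two contributions.

1. We introduce RSQ (reheated soft-Q-learning), which attains the last two rows of Table 1. Its dependence on the horizon and coverage is a polynomial that does not grow with $k$.
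2. For fixed $k$, we determine the minimax regret for *every* set of $k$ temperatures and every value of the disagreement coefficient, up to logarithmic factors. The lower bound also shows that beating $\epsilon^{-3}$ requires both a disagreement bound and a policy with memory.

Throughout, optimality refers to guarantees that are polynomial in the horizon. Section 6 makes this precise.

### 1.1 Related Works

**Offline RL under realizability.** Beyond Table 1, Chen and Jiang (2022) and Ozdaglar et al. (2023) give guarantees under an action gap. Mao (2023) builds on the estimator of Uehara et al. and assumes a distribution covering all near-optimal nonstationary policies. Liu et al. (2026) prove an $\Omega(1/(\epsilon\Delta^2))$ lower bound for gap $\Delta$ under Bellman completeness, showing that a small error in values can cause a constant loss. Like them, Foster et al. (2022) and Jia et al. (2024), we hide latent states behind many randomly named copies. Our new step is to keep the multiplier exactly realizable at many temperatures at once.

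**Several temperatures.** Van der Laan and Kallus (2025b) lower the temperature during training to make soft fitted Q-iteration converge. We raise it during deployment. Falling back to the behavior policy under uncertainty appears in Laroche et al. (2019) and Neggatu et al. (2025). Ghosh et al. (2022) show that Bayes-optimal offline policies need memory, and Hong et al. (2023) adapt conservatism to the history. To our knowledge, the effect of the number of realizable temperatures on minimax rates has not been studied.

**Techniques.** Our confidence sets use the positivity property behind emphatic TD (Sutton et al., 2016) and occupancy-weighted evaluation (van der Laan and Kallus, 2025a). They build test functions from pairs of candidates, as do Xie and Jiang (2021) and Zanette and Wainwright (2022). The disagreement coefficient is a fixed-distribution version of the one in Foster et al. (2021). Doubly exponential grids are familiar from batched bandits (Perchet et al., 2016).

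## 2 Preliminaries

The MDP has state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $P$, initial distribution $\mu_0$ and discount $\gamma$. Write $H=1/(1-\gamma)$. Rewards lie in $[R_{\min},1]$ with $R_{\min}>0$. The data are $n$ independent tuples $(s,a,r,s')$ with $s\sim P_b$ and $a\sim\pi_b(\cdot\mid s)$. The behavior policy is known and satisfies $\pi_b\ge 1/C_0$. We also write $P_b$ for the law of $(s,a)$.

A policy may depend on past states and actions. It is *Markov* if it depends only on the current state and time. Let $\pi^\star,q^\star,v^\star$ be the optimal policy and value functions. Let $\mathrm{Reg}(\pi)=J(\pi^\star)-J(\pi)$, where $J$ is the unregularized discounted return.

For $\alpha>0$, put $\Omega_\alpha q(s)=\alpha\log\sum_a\pi_b(a\mid s)e^{q(s,a)/\alpha}$. The soft Q-function and soft-optimal policy are given by

$$q_\alpha(s,a)=\mathbb E[r+\gamma\Omega_\alpha q_\alpha(s')\mid s,a],\qquad \pi_\alpha(a\mid s)\propto\pi_b(a\mid s)e^{q_\alpha(s,a)/\alpha}.$$

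We have $R_{\min}\le q_\alpha\le H$. From every state, $\pi_\alpha$ maximizes the expected return minus $\alpha\,\mathbb E\sum_t\gamma^t\mathrm{KL}(\pi(\cdot\mid s_t)\,\|\,\pi_b(\cdot\mid s_t))$ (Geist et al., 2019).

Let $P_\alpha$ and $K_\alpha$ be the state-action and state kernels of $\pi_\alpha$. The multiplier $l_\alpha$ of Uehara et al. is the density of the measure $\sum_{t\ge0}\gamma^t(q_\alpha P_b)P_\alpha^t$ with respect to $P_b$. Telescoping gives their adjoint identity: for bounded $f$,

$$\mathbb E[l_\alpha(f-\gamma P_\alpha f)]=\mathbb E[q_\alpha f].\tag{1}$$

At $\alpha=0$ we use the same definition with $q_0=q^\star$ and $\pi_0=\pi^\star$.

**Notation.** The temperatures are $\mathcal T=\{\alpha_1<\dots<\alpha_k\}\subset(0,\infty)$, with $k\ge1$. The classes $\mathcal Q,\mathcal L$ consist of functions $\mathcal S\times\mathcal A\to[0,B]$, where $B\ge1$. They contain sup-norm $1/n$-nets of sizes $N_{\mathcal Q},N_{\mathcal L}$. We write $\mathbb E_n$ for the sample mean and $\|\cdot\|_2$ for the $L^2(P_b)$ norm. For $\delta\in(0,1)$, set

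$$\iota=\log\frac{4kN_{\mathcal Q}^2N_{\mathcal L}}{\delta},\qquad \tau=\frac{500B^4\iota}{R_{\min}^2n},\qquad \Gamma=\frac{C_0B}{R_{\min}}.$$

## 3 Algorithms

We first construct a confidence set at each temperature. We then combine these sets into one policy.

### 3.1 Confidence Sets for Soft Q-functions

For $f,q\in\mathcal Q$ and $l\in\mathcal L$, let $g=(f-q)_+$ and

$$Z^\alpha_{f,q,l}=l(s,a)\,g(s,a)\,\{r+\gamma\Omega_\alpha q(s')-q(s,a)\}-\tfrac{R_{\min}}4\,g(s,a)^2 .$$

A large mean is evidence that $q$ is too small where it lies below $f$. Define

$$\mathcal V_\alpha=\Big\{q\in\mathcal Q:\ \sup_{f\in\mathcal Q,\,l\in\mathcal L}\mathbb E_nZ^\alpha_{f,q,l}\le \tfrac{R_{\min}}8\tau\Big\},\qquad
\hat{\mathcal Q}_\alpha=\Big\{q\in\mathcal V_\alpha:\ \sup_{f\in\mathcal V_\alpha}\mathbb E_n(q-f)_+^2\le4\tau\Big\}.$$

The first step removes underestimates. The second removes overestimates by comparing the survivors with each other.

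### 3.2 Reheated Soft-Q-learning

**Algorithm 1 (RSQ).**

1. For each $j\le k$, choose $\hat q_j\in\hat{\mathcal Q}_{\alpha_j}$, or any element of $\mathcal Q$ if that set is empty. Let $\hat\pi_j\propto\pi_b\,e^{\hat q_j/\alpha_j}$.
2. For each $j<k$, define the uncertain states
$$U_j=\Big\{s:\ \sup_{q\in\hat{\mathcal Q}_{\alpha_j}}\max_a|q(s,a)-\hat q_j(s,a)|>\frac{\alpha_j}{6\Gamma}\Big\}.$$
3. Output the following policy $\hat\pi$. It keeps an index $j$, initially $1$. At each state $s$, it increases $j$ by one for as long as $j<k$ and $s\in U_j$. It then draws $a\sim\hat\pi_j(\cdot\mid s)$.

**Remark 1 (Computation).** The deployed policy stores only the index $j$. Our guarantees are statistical, and we do not claim that the confidence sets can be computed efficiently.

## 4 $L^2$-radius of the Confidence Sets

We impose the two realizability conditions of Uehara et al. at each temperature in $\mathcal T$.

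**Assumption 1 (Realizability on $\mathcal T$).** For every $\alpha\in\mathcal T$, the density $l_\alpha$ exists, $q_\alpha\in\mathcal Q$, and $l_\alpha\in\mathcal L$.

**Theorem 1 (Confidence sets).** Under Assumption 1, with probability at least $1-\delta$, every $\alpha\in\mathcal T$ satisfies
$$q_\alpha\in\hat{\mathcal Q}_\alpha\qquad\text{and}\qquad\sup_{q\in\hat{\mathcal Q}_\alpha}\|q-q_\alpha\|_2^2\le11\tau .$$

The radius is of order $n^{-1/2}$, whereas the guarantee for MSQP is of order $n^{-1/4}$. We need the smaller radius to obtain sharp exponents.

It might seem simpler to assume realizability at every temperature. For linear classes, that assumption can amount to Bellman completeness.

**Proposition 1 (Infinitely many temperatures).** Consider a finite MDP with $\gamma>0$ and $|\mathcal A|\ge2$. Suppose the gaps $v^\star(s)-\max_{a\ne\pi^\star(s)}q^\star(s,a)$ are positive and pairwise distinct. If a linear space contains $q_\alpha$ along a sequence $\alpha\downarrow0$, then it contains the mean reward and $Pv$ for every $v:\mathcal S\to\mathbb R$.

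By contrast, $k$ soft Q-functions fit in a $k$-dimensional space in every MDP. It is therefore worth knowing how few temperatures suffice.

## 5 Finite Sample Guarantee of RSQ

We need a condition on the initial distribution and a measure of how widely a confidence set can disagree.

**Assumption 2 (Initial coverage).** $\mu_0\le C_\mu P_b$.

The usual single-policy concentrability implies this condition. Uehara et al. can dispense with it through a class-dependent coefficient, so our result does not subsume theirs in that respect. Their condition linking $R_{\min}$ to $\alpha$ is replaced here by $R_{\min}>0$.

**Assumption 3 (Disagreement coefficient).** There is $\theta\in[1,\infty]$ such that, for all $\alpha\in\mathcal T$ and $u,t>0$,
$$P_b\big\{(s,a):\ \exists q\in\mathcal Q,\ \|q-q_\alpha\|_2\le u,\ |q(s,a)-q_\alpha(s,a)|>t\big\}\le\theta u^2/t^2 .$$

**Example 1.** The choice $\theta=\infty$ imposes nothing. For a finite class, Markov's inequality and a union bound allow $\theta=|\mathcal Q|$. If $\mathcal Q$ lies in a $d$-dimensional linear space, then $\theta=d$ works. Indeed, for an $L^2(P_b)$-orthonormal basis $(\phi_i)$, the event implies $u^2\sum_i\phi_i^2>t^2$ almost everywhere, and $\mathbb E\sum_i\phi_i^2\le d$.

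Define
$$\Lambda=2H^2\log(eC_0),\qquad D=1584\,C_\mu C_0\Gamma^2\,n\tau=\mathrm{Poly}(C_\mu,C_0,B,R_{\min}^{-1})\cdot\iota .$$

**Theorem 2 (Regret of RSQ).** Under Assumptions 1–3, with probability at least $1-\delta$,
$$\mathrm{Reg}(\hat\pi)\le\Lambda\Bigg[\alpha_1+\sum_{j=1}^{k-1}\alpha_{j+1}\min\Big\{1,\frac{(2\Gamma)^jD\theta}{n\alpha_j^2}\Big\}+\frac{(2\Gamma)^kD}{n\alpha_k^2}\Bigg].$$

Each switch costs a coverage factor $2\Gamma$. A doubly exponential sequence of temperatures absorbs all these factors. For $\epsilon\in(0,1)$ and $\theta\le1/\epsilon$, let
$$n_k(\epsilon,\theta)=\frac{\theta}{\epsilon^2}\Big(\frac1{\theta\epsilon}\Big)^{1/(2^k-1)}.$$

**Theorem 3 (PAC guarantee of RSQ).** Let $\theta\le1/\epsilon$ and $x=(\theta\epsilon)^{-1/(2^k-1)}$. Suppose Assumptions 1–3 hold for
$$\alpha_j=\frac{\epsilon}{2\Lambda}\,(4\Gamma)^{j-1}x^{2^{j-1}-1},\qquad j=1,\dots,k.$$
If $n\ge128\Lambda^3\Gamma^2D\cdot n_k(\epsilon,\theta)$, then $\mathrm{Reg}(\hat\pi)\le\epsilon$ with probability at least $1-\delta$. For $k\ge\log_2\log_2(2/\epsilon)$, we have $n_k(\epsilon,\theta)\le2\theta/\epsilon^2$.

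Thus $O(\log\log(1/\epsilon))$ realizable functions give the $\epsilon^{-2}$ rate against the unregularized optimum.

The temperatures may also be given in advance. With $\alpha_0=0$, $\alpha_{k+1}=\infty$ and $1/0=\infty$, define

$$\mathcal R_n(\mathcal T,\theta)=\max_{0\le j\le k}\ \min\Big\{1,\ \alpha_{j+1},\ \frac{\theta\alpha_{j+1}}{n\alpha_j^2},\ \frac1{n\alpha_j^2}\Big\}.\tag{2}$$

**Corollary 1 (Arbitrary temperatures).** Suppose Assumptions 1–3 hold and $\mathcal R_n(\mathcal T,\theta)<1$. Let $k'$ be the first index with $1/(n\alpha_{k'}^2)\le\mathcal R_n(\mathcal T,\theta)$. With probability at least $1-\delta$, RSQ run on $\alpha_1,\dots,\alpha_{k'}$ satisfies
$$\mathrm{Reg}(\hat\pi)\le(k+1)(2\Gamma)^k\Lambda D\cdot\mathcal R_n(\mathcal T,\theta).$$

When $\mathcal R_n=1$, every policy satisfies this bound.

## 6 Lower Bounds

We now show that (2) is the minimax rate.

**Theorem 4 (Lower bound).** There is a universal constant $c$ with the following property. Fix any set $\mathcal T$ of $k$ temperatures, any $\theta\in[1,\infty]$ and any $n\ge(8k+24)^4$. There is an integer $t_*\le2^{ck}\log n$ such that, for every $\gamma\in(0,1)$:

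**(a)** There is a family of finite MDPs, with common classes of size $|\mathcal Q|,|\mathcal L|\le2^{ck}\min\{\theta,n\}$, on which every algorithm has worst-case expected regret at least
$$2^{-ck}\gamma^{t_*}\,\mathcal R_n(\mathcal T,\theta).$$

**(b)** There is such a family with $|\mathcal Q|,|\mathcal L|\le2^{ck}$ on which every algorithm that outputs a Markov policy, or a mixture of Markov policies, has worst-case expected regret at least
$$2^{-ck}\gamma^{t_*}\,\mathcal R_n(\mathcal T,\infty).$$

In both families, Assumption 1 holds on $\mathcal T\cup\{0\}$, with $|\mathcal A|=C_0=2^{k+4}$, $R_{\min}=1/2$ and $B=2C_0H^2$. The distribution $\mu_0=P_b$ is uniform, and it is stationary under $\pi_b$, $\pi^\star$ and every $\pi_\alpha$ with $\alpha\in\mathcal T$.

Take $\gamma=1-1/t_*$, so that $\gamma^{t_*}\ge1/4$. For fixed $k$, the disagreement coefficient in (a) is $O(\theta)$ by Example 1. The prefactor in Corollary 1, with $\delta=1/n$, is polylogarithmic in $n$. The two bounds therefore match up to logarithmic factors.

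For a fixed discount, $\gamma^{t_*}\ge n^{-2^{ck}\log(1/\gamma)}$. The exponents then match in the limit $\gamma\to1$. We do not determine the exact exponent at each fixed $\gamma$.

It remains to check that no placement of temperatures improves on Theorem 3.

**Lemma 1 (Best temperatures).** Every $\mathcal T$ of size $k$ satisfies $\mathcal R_n(\mathcal T,\theta)\ge n^{-1/2}$ and $\mathcal R_n(\mathcal T,\infty)\ge n^{-1/3}$. If $\mathcal R_n(\mathcal T,\theta)\le\epsilon<1$ and $\theta\le1/\epsilon$, then $n\ge n_k(\epsilon,\theta)$.

Together with Theorem 3, these results have three consequences.

- For fixed $k$ and $\theta$, the optimal exponent is $2+1/(2^k-1)$.
- Suppose $k\le(1-\eta)\log_2\log_2(1/\epsilon)$ for a fixed $\eta>0$. Then $2^{ck}$ is polylogarithmic in $1/\epsilon$, while $\epsilon^{-1/(2^k-1)}\ge2^{(\log_2(1/\epsilon))^\eta}$ is not. So $\tilde O(\epsilon^{-2})$ requires $(1-o(1))\log_2\log_2(1/\epsilon)$ temperatures, matching Theorem 3 in the leading constant.
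- Even with $O(\log\log(1/\epsilon))$ temperatures, $\tilde\Omega(\epsilon^{-3})$ samples are necessary if the disagreement bound is dropped or the output must be Markov.

## 7 Conclusions

Realizability at high temperatures has a precise statistical value: $k$ temperatures give the exponent $2+1/(2^k-1)$. The gain comes from the restart coverage encoded by the multiplier, and only a policy with memory can collect it. Efficient computation and the optimal dependence on the horizon and coverage remain open.

## A Proofs for Section 4

### A.1 Proof of Theorem 1

Write $R=R_{\min}$.

**First step: concentration.** We claim that with probability at least $1-\delta$, for all $\alpha\in\mathcal T$ and all $f,q,l$, with $g=(f-q)_+$,

$$|(\mathbb E_n-\mathbb E)Z^\alpha_{f,q,l}|\le\tfrac R8(\|g\|_2^2+\tau),\qquad|(\mathbb E_n-\mathbb E)g^2|\le\tfrac12(\|g\|_2^2+\tau).\tag{3}$$

We have $|Z|\le3B^2g\le3B^3$. By Bernstein's inequality and a union bound, the two deviations on the nets are at most

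$$\sqrt{\frac{18B^4\|g\|_2^2\iota}{n}}+\frac{4B^3\iota}n\le\frac R8\Big(\|g\|_2^2+\frac{320B^4\iota}{R^2n}\Big)$$

and

$$\sqrt{\frac{2B^2\|g\|_2^2\iota}{n}}+\frac{B^2\iota}n\le\frac{\|g\|_2^2}2+\frac{2B^2\iota}n .$$

The map $\Omega_\alpha$ is $1$-Lipschitz in sup norm. Moving $(f,q,l)$ to the nets thus changes $Z$ by at most $9B^2/n$ and $g^2$ by at most $4B/n$. The constant $500$ in $\tau$ absorbs these errors, which proves (3).

**Second step: underestimates.** For $q=q_\alpha$, the Bellman residual has conditional mean zero. Hence $\mathbb EZ=-\frac R4\|g\|_2^2$, and (3) gives $q_\alpha\in\mathcal V_\alpha$.

Now take $q\in\mathcal V_\alpha$ and $g=(q_\alpha-q)_+$. The map $\Omega_\alpha$ is convex with gradient $\pi_\alpha$ at $q_\alpha$. Therefore

$$\mathbb E[r+\gamma\Omega_\alpha q(s')-q(s,a)\mid s,a]\ge(q_\alpha-q)-\gamma P_\alpha(q_\alpha-q)\ge(q_\alpha-q)-\gamma P_\alpha g .$$

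Multiply by $l_\alpha g\ge0$. Using $g\,(q_\alpha-q)=g^2$, the inequality $g\,P_\alpha g\le\frac12\{g^2+P_\alpha (g^2)\}$, and (1), we obtain

$$\mathbb EZ^\alpha_{q_\alpha,q,l_\alpha}+\tfrac R4\|g\|_2^2\ \ge\ \tfrac12\mathbb E[l_\alpha\{g^2-\gamma P_\alpha (g^2)\}]=\tfrac12\mathbb E[q_\alpha g^2]\ge\tfrac R2\|g\|_2^2 .$$

By (3) and the definition of $\mathcal V_\alpha$, we have $\frac R4\|g\|_2^2-\frac R8(\|g\|_2^2+\tau)\le\frac R8\tau$. Thus

$$\|(q_\alpha-q)_+\|_2^2\le2\tau\qquad\text{for all }q\in\mathcal V_\alpha.\tag{4}$$

**Third step: overestimates.** By (3) and (4), $\mathbb E_n(q_\alpha-f)_+^2\le3.5\tau$ for all $f\in\mathcal V_\alpha$. So $q_\alpha\in\hat{\mathcal Q}_\alpha$. Any $q\in\hat{\mathcal Q}_\alpha$ satisfies $\mathbb E_n(q-q_\alpha)_+^2\le4\tau$, because $q_\alpha\in\mathcal V_\alpha$. Then (3) gives $\|(q-q_\alpha)_+\|_2^2\le9\tau$. Adding (4) completes the proof. ∎

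### A.2 Proof of Proposition 1

Let $v_\alpha=\Omega_\alpha q_\alpha$, $b_0(s)=\log\pi_b(\pi^\star(s)\mid s)$ and $g_\alpha(s)=-\log\pi_\alpha(\pi^\star(s)\mid s)$. The softmax formula gives $v_\alpha(s)=q_\alpha(s,\pi^\star(s))+\alpha\{b_0(s)+g_\alpha(s)\}$. Substituting into the Bellman equation yields

$$q_\alpha=q^\star+\alpha\gamma P(I-\gamma K_0)^{-1}(b_0+g_\alpha).$$

Since $q_\alpha\to q^\star$, the quantity $-\alpha\log g_\alpha(s)$ converges to the gap at $s$. The functions $1$, $\alpha$ and $\alpha g_\alpha(s)$, for $s\in\mathcal S$, therefore have strictly different orders as $\alpha\downarrow0$.

Let $w$ be orthogonal to the linear space. Then $w^\top q_\alpha=0$ along the sequence, so the coefficient of each of these functions vanishes. In particular, $w^\top q^\star=0$ and $w^\top P(I-\gamma K_0)^{-1}=0$, whence $w^\top P=0$. The space thus contains $q^\star$ and the range of $P$. It also contains the mean reward $q^\star-\gamma Pv^\star$. ∎

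## B Proofs for Section 5

### B.1 Proof of Theorem 2

Condition on data for which the conclusion of Theorem 1 holds. For the analysis only, define
$$U_k=\{s:\max_a|\hat q_k(s,a)-q_{\alpha_k}(s,a)|>\alpha_k/(6\Gamma)\}.$$

**First step: restart coverage tolerates small perturbations.** Fix $\alpha\in\mathcal T$. Since $q_\alpha\ge R_{\min}$ and $l_\alpha\le B$, we have $\sum_t\gamma^tP_bP_\alpha^t\le(B/R_{\min})P_b$. Using $\pi_\alpha\le C_0\pi_b$ for the first action and taking state marginals gives
$$\lambda:=\sum_t\gamma^tP_bK_\alpha^t\le\Gamma P_b .$$
Let $\gamma'=\gamma(1+\frac1{2\Gamma})$. Because $\gamma\lambda K_\alpha=\lambda-P_b$,
$$P_b+\gamma'(2\lambda)K_\alpha=P_b+(2+\Gamma^{-1})(\lambda-P_b)\le2\lambda+\Gamma^{-1}\lambda-P_b\le2\lambda .$$
Iterating this inequality gives

$$\sum_t(\gamma')^tP_bK_\alpha^t\le2\lambda\le2\Gamma P_b.\tag{5}$$

**Second step: the uncertain sets.** If $s\notin U_j$, then $\max_a|\hat q_j-q_{\alpha_j}|(s,a)\le\alpha_j/(6\Gamma)$. For $j<k$ this uses $q_{\alpha_j}\in\hat{\mathcal Q}_{\alpha_j}$. Hence

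$$\hat\pi_j(\cdot\mid s)\le e^{1/(3\Gamma)}\pi_{\alpha_j}(\cdot\mid s)\le\big(1+\tfrac1{2\Gamma}\big)\pi_{\alpha_j}(\cdot\mid s)\qquad(s\notin U_j).\tag{6}$$

If $j<k$ and $s\in U_j$, some member of $\hat{\mathcal Q}_{\alpha_j}$ differs from $q_{\alpha_j}$ by more than $\alpha_j/(12\Gamma)$ at some action. That action has behavior probability at least $1/C_0$. Apply Assumption 3 with $u^2=11\tau$ for $j<k$, and Markov's inequality for $j=k$. This gives

$$C_\mu P_b(U_j)\le\frac{D\theta}{n\alpha_j^2}\quad(j<k),\qquad C_\mu P_b(U_k)\le\frac D{n\alpha_k^2}.\tag{7}$$

**Third step: switching times.** Along a trajectory of $\hat\pi$, let $T_0=0$ and $T_j=\inf\{t\ge T_{j-1}:s_t\in U_j\}$. For $T_{j-1}\le t<T_j$, the policy uses $\hat\pi_j$ and $s_t\notin U_j$. Define measures on states by
$$\eta_j(\cdot)=\mathbb E[\gamma^{T_j};\,T_j<\infty,\ s_{T_j}\in\cdot\,].$$
Their total masses $|\eta_j|$ are at most $1$, and $\eta_0=\mu_0$.

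Let $\hat K_j$ be the state kernel of $\hat\pi_j$ with its rows on $U_j$ set to zero. By the strong Markov property and (6),
$$\eta_j=\mathbf 1_{U_j}\sum_t\gamma^t\eta_{j-1}\hat K_j^t\le\mathbf 1_{U_j}\sum_t(\gamma')^t\eta_{j-1}K_{\alpha_j}^t .$$
Induction using Assumption 2 and (5) yields

$$\eta_j\le C_\mu(2\Gamma)^j\,\mathbf 1_{U_j}P_b\qquad(1\le j\le k).\tag{8}$$

**Fourth step: regret.** Let $A(s,a)=v^\star(s)-q^\star(s,a)\in[0,H]$. Telescoping shows that every policy, including a history-dependent one, satisfies

$$\mathrm{Reg}(\pi)=\mathbb E_\pi\sum_t\gamma^tA(s_t,a_t).\tag{9}$$

The discounted KL penalty at temperature $\alpha$ lies in $[0,\alpha H\log C_0]$. Regularized optimality therefore gives $v^{\pi_\alpha}\ge v^\star-\alpha H\log C_0$, and so
$$\mathbb E_{a\sim\pi_\alpha(\cdot\mid s)}A(s,a)\le v^\star(s)-v^{\pi_\alpha}(s)\le\alpha H\log C_0 .$$
By (6) and $A\ge0$, the times $T_{j-1}\le t<T_j$ contribute at most $\frac32\alpha_jH^2\log C_0\cdot|\eta_{j-1}|$ to (9). The times $t\ge T_k$ contribute at most $H^2|\eta_k|$. Thus
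$$\mathrm{Reg}(\hat\pi)\le\Lambda\Big(\sum_{j=1}^k\alpha_j|\eta_{j-1}|+|\eta_k|\Big).$$
Now apply (7), (8) and $|\eta_j|\le1$. ∎

### B.2 Proof of Theorem 3

The chosen temperatures satisfy

$$\frac{(2\Gamma)^j\alpha_{j+1}}{\alpha_j^2}=2^{-j}\frac{16\Gamma^2x}{\alpha_1},\qquad \frac{(2\Gamma)^k}{\alpha_k^2}=(8\Gamma)^{-k}\frac{16\Gamma^2x^{2-2^k}}{\alpha_1^2}.$$

We have $x^{2-2^k}=x\theta\epsilon$ and $\alpha_1\le\epsilon$. The terms after $\alpha_1$ in the bracket of Theorem 2 therefore sum to at most
$$\frac{16\Gamma^2D\theta x\epsilon}{n\alpha_1^2}\sum_{j=1}^k2^{-j}\le\frac{64\Lambda^2\Gamma^2D\theta x}{n\epsilon}\le\frac{\epsilon}{2\Lambda}.$$
Since $\alpha_1=\epsilon/(2\Lambda)$, the regret is at most $\epsilon$. If $k\ge\log_2\log_2(2/\epsilon)$, then $2^k-1\ge\log_2(1/\epsilon)$, so $x\le2$. ∎

### B.3 Proof of Corollary 1

Suppose $\mathcal R_n(\mathcal T,\theta)\le\epsilon<1$. The term $j=k$ of (2) gives $1/(n\alpha_k^2)\le\epsilon$. Let $k'$ be the first index with this property. The terms $j<k'$ then give

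$$\alpha_1\le\epsilon,\qquad\alpha_{j+1}\min\Big\{1,\frac\theta{n\alpha_j^2}\Big\}\le\epsilon\quad(1\le j<k'),\qquad\frac1{n\alpha_{k'}^2}\le\epsilon.\tag{10}$$

Take $\epsilon=\mathcal R_n(\mathcal T,\theta)$ and substitute into Theorem 2. ∎

## C Proofs for Section 6

### C.1 Proof of Lemma 1

For the first claim, take $j$ with $\alpha_j\le n^{-1/2}<\alpha_{j+1}$ in (2). For the second, take $j$ with $\alpha_j\le n^{-1/3}<\alpha_{j+1}$.

For the third, let $y=\max\{1,n\epsilon^2/\theta\}$. By (10), $\alpha_{j+1}\le\epsilon\max\{1,n\alpha_j^2/\theta\}$ for $j<k'$. Induction gives $\alpha_j\le\epsilon y^{2^{j-1}-1}$ for $j\le k'$. Hence
$$1\le n\epsilon\alpha_{k'}^2\le\theta\epsilon\cdot\frac{n\epsilon^2}\theta\cdot y^{2^k-2}.$$
As $\theta\epsilon\le1$, this rules out $n\epsilon^2/\theta<1$. So $y=n\epsilon^2/\theta$ and $y^{2^k-1}\ge1/(\theta\epsilon)$. ∎

### C.2 Proof of Theorem 4

The hard MDPs contain a hidden random walk whose top level is a trap that almost never appears in the data. The action shifts the drift of the walk by a product with one factor per temperature. At each temperature in $\mathcal T$, one factor has mean zero. All these soft-optimal policies therefore see the same walk, and their multipliers do not reveal it. A learner who cannot identify the best action must either pay for costly actions or risk being driven into the trap.

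**Part 1: parameters.** For (a), let $j$ attain the maximum in $\mathcal R_n(\mathcal T,\theta)$. For (b), let $j$ attain the maximum in $\mathcal R_n(\mathcal T,\infty)$. Set

$$W=8(k+3),\qquad\zeta=2^{-k-7},\qquad\kappa=\frac{5^{-(k+3)}}{12},\qquad m=\Big\lceil\frac{\log(n/\zeta)}\kappa\Big\rceil,\qquad t_*=\frac m\kappa,$$

$$\Delta=\max\{\alpha_j,n^{-1/2}\},\qquad\beta=\frac{\min\{1,\alpha_{j+1}\}}W,\qquad p=\frac1{\lceil W^2n\Delta^2/\zeta^2\rceil}.$$

Lemma 1 gives $1/(n\alpha_j^2)\ge n^{-1/2}$, so $\Delta\le n^{-1/4}\le1/W$. Let $M=\lfloor\min\{\theta,1/(2p)\}\rfloor$ for (a), and $M=1$ for (b).

**Part 2: actions.** An action is a bit vector $a=(a_0,\dots,a_{k+3})$, and $\pi_b$ is uniform. Bit $u$ has a cost $c_u$:

- The *cold* bits $0\le u\le j$ cost $\Delta$.
- The *hot* bits $j<u\le k+2$ cost $\beta$.
- The *trap* bit $u=k+3$ costs $1/8$.

Thus $\mathrm{cost}(a)=\sum_uc_ua_u\le1/4$. Put $\omega_0=0$, $\omega_u=1/(1+e^{c_u/\alpha_u})$ for $1\le u\le k$, and $\omega_{k+1}=\omega_{k+2}=1/2$. Define

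$$F(a)=\prod_{u\text{ cold}}(a_u-\omega_u),\qquad G(a)=\prod_{u\text{ hot}}(\omega_u-a_u),$$
$$\psi_1(a)=F(a)G(0),\qquad\psi_0(a)=F(a)\{G(a)-G(0)\}.$$

Then $|\psi_0|,|\psi_1|\le1/2$ and $\psi_0+\psi_1=FG$. Also, $\psi_0(a)=0$ when no hot bit is set.

Cold bits have $\omega_u\le1/(1+e)$, and hot bits have $\omega_u\ge1/(1+e)$. Therefore the average of $\psi_1$ over all settings of the cold bits is

$$\prod_{u\text{ cold}}\big(\tfrac12-\omega_u\big)\prod_{u\text{ hot}}\omega_u\ \ge\ 5^{-(k+3)}=12\kappa.\tag{11}$$

**Part 3: states and dynamics.** A latent state is a triple $(i,h,z)$, with component $i\in\{0,\dots,M\}$, level $h\in\{0,\dots,m\}$ and type $z\in\{0,1\}$. Its mass is $p_i\nu(h)/2$, where
$$p_1=\dots=p_M=p,\qquad p_0=1-Mp,\qquad\nu(h)\propto\Big(\frac{1-\kappa}{1+\kappa}\Big)^h .$$
In particular, $\nu(m)\le e^{-2\kappa m}$.

Latent states are grouped into visible blocks. The *apparent block* of $(i,h,z)$ is $\mathsf X_i$ if $i\ge1$ and $z=1$, and is $\mathsf Y$ otherwise. Its *block* is the apparent block if $h<m$, and is the trap $\mathsf Z$ if $h=m$.

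All masses are rational. Take a large common denominator $N$, and split each latent state into $N$ times its mass many copies. Each block has a fixed set of names, which are assigned to its copies by a bijection. The $N$ names form $\mathcal S$, and $\mu_0=P_b$ is uniform on them.

An instance is specified by these bijections and by three parameters: $i^*\in\{1,\dots,M\}$, $\sigma\in\{0,1\}^{j+1}$ and $\xi\in\{0,1\}$. The *effective action* $\tilde a$ is obtained from $a$ as follows. On $\mathsf X_{i^*}$, add $\sigma$ to the cold bits modulo $2$. On $\mathsf Z$, add $\xi$ to the trap bit modulo $2$. Elsewhere, $\tilde a=a$.

The reward is $1$ with probability $\frac34-2\,\mathrm{cost}(\tilde a)$ and is $\frac12$ otherwise. Its mean is $\frac78-\mathrm{cost}(\tilde a)$. Independently of the reward, the state moves as follows.

- The component is unchanged.
- The level becomes $\min\{h+1,m\}$ with probability $\frac12\{1+\psi_z(\tilde a)-\kappa\}$, and $\max\{h-1,0\}$ otherwise.
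- The new type is an independent fair bit.

The next state is a uniform copy of the resulting latent state.

**Part 4: realizability.** Fix $\alpha\in\mathcal T\cup\{0\}$. The mean rewards at any two states agree up to a permutation of actions, so the soft state value is a constant $v_\alpha$. Hence
$$q_\alpha(s,a)=\tfrac78-\mathrm{cost}(\tilde a)+\gamma v_\alpha .$$
Under $\pi_\alpha$, the bits of $\tilde a$ are independent with means $1/(1+e^{c_u/\alpha})$, read as $0$ when $\alpha=0$.

Call a nonnegative weight $w(\tilde a)$ *balanced* if $\sum_{\tilde a}w(\tilde a)F(\tilde a)G(\tilde a)=0$. Averaged over the type and a normalized balanced weight, the probability of moving up is $(1-\kappa)/2$. That walk has stationary law $\nu$. So every balanced $w$ satisfies

$$\sum_{s,a}P_b(s)\,w(\tilde a)\,P(s'\mid s,a)=\Big(\sum_{\tilde a}w(\tilde a)\Big)P_b(s').\tag{12}$$

The policy $\pi_{\alpha_u}$ is balanced for each $0\le u\le k$, because its $u$-th factor has mean zero. Every nonnegative affine function of $\tilde a$ is also balanced. Indeed, the factors $k+1$ and $k+2$ both have mean zero under the uniform law, and each term of an affine function involves at most one bit. In particular, $\pi_b$ and $q_\alpha\pi_b$ are balanced. The stationarity claims now follow from (12).

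Let $\bar q_\alpha$ be the uniform average of $q_\alpha(s,\cdot)$, and put
$$l=q_\alpha+\gamma H\bar q_\alpha\,\pi_\alpha/\pi_b .$$
The weight $l\pi_b$ is balanced and has total mass $H\bar q_\alpha$. By (12),
$$lP_b=q_\alpha P_b+\gamma(lP_b)P_\alpha .$$
This equation has a unique solution, so $l=l_\alpha$. Also $l_\alpha\le H+C_0H^2\le B$.

Both $q_\alpha$ and $l_\alpha$ depend on the state only through its block, and on the instance only through $(i^*,\sigma,\xi)$. Collecting them gives classes of size at most $(k+1)2^{k+2}M$. Since $M\le\min\{\theta,n/\zeta^2\}$ in (a) and $M=1$ in (b), the size bounds follow.

**Part 5: the data are uninformative.** Draw the bijections uniformly at random. Fix $(i^*,\sigma,\xi)$. Consider the data together with the deployed trajectory up to time $t_*$, conditionally on the component in which the trajectory starts. We modify this experiment in three steps.

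First, display each sampled state by a fresh uniform name from its block. There are $n'=2n+t_*+1$ sampled states. Let $N'$ be the smallest number of copies of a latent state. Given the past and its latent state, each draw is a new copy with probability at least $1-n'/N'$. Its name is then uniform among the unused names of its block. So this step changes the law by at most $2(n')^2/N'$ in total variation, which is at most $\zeta$ for large $N$. After this step, the trajectory depends on the data only through the learned policy.

Second, generate the data using apparent blocks in place of blocks. This matters only if one of the $2n$ data states has level $m$. By stationarity, that event has probability at most $2ne^{-2\kappa m}\le\zeta$.

Third, generate all rewards in the data with $\tilde a=a$. This affects only samples from $\mathsf X_{i^*}$, which have probability $p/2$. For these samples, the Bernoulli parameter stays in $[1/4,3/4]$ and changes by at most $W\Delta/4$. The total KL divergence is therefore at most
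$$n\cdot\frac p2\cdot\frac{(W\Delta/4)^2}{3/16}\le\zeta^2 .$$
By Pinsker's inequality, this step costs at most $\zeta$.

Call the result the *ideal experiment*. It is within $3\zeta$ of the real one, and its data law does not depend on $(i^*,\sigma,\xi)$. Now draw $\sigma$ and $\xi$ uniformly. In the ideal experiment, the action at the first visit to $\mathsf Z$ is independent of $\xi$. Given such a visit, that action costs at least $1/8$ with probability at least $1/2$.

**Part 6: the learner's dilemma.** Define the *shadow run* in component $i$ as follows. Train on the ideal data, and run the policy for $t_*$ steps using independent fair types and fresh names from apparent blocks. The law of this run does not depend on $(i^*,\sigma,\xi)$.

Given the run and $\sigma$, draw an initial level from $\nu$. Then draw independent level increments in $\{-1,1\}$ with means $\psi_{z_t}(\tilde a_t)-\kappa$, where $\tilde a_t$ is computed from the apparent block. Reflect the level at $0$ as in Part 3. This reproduces the ideal trajectory until the level first equals $m$.

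Let $\phi_i$ be the probability that the shadow run in component $i$ sets a hot bit at some $\mathsf Y$-state.

*Case 1: $\phi_i\ge1/2$ for every $i\ge1$.* Fix any $i^*$. When the shadow run sets such a bit, the ideal trajectory either does the same or reaches $\mathsf Z$ first. Since $\beta\le1/8$, it incurs a cost of at least $\beta$ by time $t_*$ with probability at least $1/4$. In the real experiment this probability is at least $1/4-3\zeta\ge1/8$. Here $A(s,a)=\mathrm{cost}(\tilde a)$, so (9) gives

$$\mathbb E\,\mathrm{Reg}\ge\gamma^{t_*}\beta Mp/8.\tag{13}$$

Now suppose the output is Markov. Mixtures are included by treating the choice of policy as the algorithm's own randomness. Given the policy, let $\chi_t$ be its probability of setting a hot bit at time $t$ at a uniform name in $\mathsf Y$. Component $0$ displays $\mathsf Y$ at every step, while component $1$ does so independently with probability $1/2$. Hence
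$$\phi_0=\mathbb E\Big[1-\prod_t(1-\chi_t)\Big]\ge\mathbb E\Big[1-\prod_t(1-\chi_t/2)\Big]=\phi_1\ge\tfrac12 .$$
The preceding argument then applies to component $0$ as well, and (13) improves to

$$\mathbb E\,\mathrm{Reg}\ge\gamma^{t_*}\beta/8.\tag{14}$$

*Case 2: $\phi_i<1/2$ for some $i\ge1$.* Take this $i$ as $i^*$. By Hoeffding's inequality, fewer than $t_*/3$ of the types equal $1$ with probability at most $e^{-t_*/18}\le1/6$. So with probability at least $1/3$, the shadow run in component $i^*$ has at least $t_*/3$ steps of type $1$ and sets no hot bit at any step of type $0$.

Fix such a run. Its steps of type $0$ have $\psi_0(\tilde a_t)=0$. By (11), the sum of the increment means, averaged over $\sigma$, is at least
$$12\kappa\,t_*/3-\kappa t_*=3m.$$
Some value of $\sigma$ therefore gives a sum of at least $3m$. Since $\sigma$ is independent of the run, that value has conditional probability at least $2^{-k-1}$.

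For that value, Hoeffding's inequality shows that the increments sum to at least $m$ with probability at least $1-e^{-2\kappa m}\ge3/4$. Reflection at $0$ can only raise the level, so the trajectory then reaches $\mathsf Z$ by time $t_*$.

In the ideal experiment, a trajectory in component $i^*$ thus incurs a cost of at least $1/8$ by time $t_*$ with probability at least
$$\tfrac13\cdot2^{-k-1}\cdot\tfrac34\cdot\tfrac12=8\zeta .$$
In the real experiment this probability is at least $5\zeta$. Therefore

$$\mathbb E\,\mathrm{Reg}\ge\tfrac58\,\zeta\,p\,\gamma^{t_*}.\tag{15}$$

**Part 7: conclusion.** Each of (13)–(15) is an average over instances, so it holds for some instance. By construction,
$$p\ge\frac{\zeta^2}{2W^2}\min\Big\{1,\frac1{n\alpha_j^2}\Big\}.$$
In (a), we also have $Mp\ge\frac14\min\{1,\theta p\}$. Since $W$ and $1/\zeta$ are $2^{O(k)}$, it follows that
$$\min\{\beta Mp,\ p\}\ge2^{-O(k)}\min\Big\{1,\alpha_{j+1},\frac{\theta\alpha_{j+1}}{n\alpha_j^2},\frac1{n\alpha_j^2}\Big\}=2^{-O(k)}\mathcal R_n(\mathcal T,\theta).$$
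Thus (13) and (15) prove (a). In (b),
$$\min\{\beta,p\}\ge2^{-O(k)}\min\Big\{1,\alpha_{j+1},\frac1{n\alpha_j^2}\Big\}=2^{-O(k)}\mathcal R_n(\mathcal T,\infty),$$
so (14) and (15) prove (b). Finally, $t_*=m/\kappa\le2^{O(k)}\log n$. ∎
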